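# Counting Near-Optimal Plans Is Hard on Binary Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Counting the plans of a task up to a polynomial length bound is #P-complete. Since finding one such plan is already hard in general, one may hope that counting becomes easy where planning is easy. We refute this for tasks with binary variables whose causal graph is a directed path.

On these tasks, the cost of counting is governed by the *slack* $s$, the length bound minus the optimal length $\ell^*$. We count the plans of a task $\Pi$ in time $\|\Pi\|^{O(s+1)}$ and show that time $\|\Pi\|^{o(s)}$ is impossible under the Exponential Time Hypothesis. For every fixed $\varepsilon>0$, counting is #P-complete under Turing reductions even if $s\le(\ell^*)^\varepsilon$. The hard tasks are shift registers with two operators per variable, and the instance is encoded in the goal and the bound alone. In contrast, facets and their significance can be computed in polynomial time on all binary chains. As a consequence of the hardness result, we classify plan counting on every class of undirected causal graphs that is closed under induced subgraphs.

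## 1 Introduction

Speck et al. [2025] propose two ways to reason about all plans up to a length bound. *Quantitative reasoning* counts plans and derives the probability that an operator occurs. *Faceted reasoning* asks which operators occur in some plans but not in all. The former is #P-hard, whereas recognizing a facet is NP-complete. Their experiments count plans for bounds between 1.0 and 1.5 times a known upper bound on the optimal length.

These complexity results concern arbitrary tasks, which leaves two natural ways to improve them. One could restrict the structure of the task, or one could keep the bound close to the optimum. We show that doing both is not enough. We study *chain tasks*, in which each binary variable depends only on its predecessor, and determine how the complexity of counting grows with the distance from the optimum.

**Contributions.**

1. We prove that counting is *#P-complete on chain tasks*, even when the bound exceeds the optimal length $\ell^*$ by at most $(\ell^*)^\varepsilon$. Computing the probability of one operator is #P-hard under the same restriction.
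2. We give a *polynomial-time algorithm for every constant slack* on chain tasks. Its exponent is linear in the slack, which is optimal under the Exponential Time Hypothesis (ETH).
3. We show that *faceted reasoning is tractable* on chain tasks, and we derive a *dichotomy for counting* on classes of undirected causal graphs closed under induced subgraphs.

All hardness results use Turing reductions. Table 1 gives an overview.

**The hard tasks** contain no gadgets for clauses or machines. Each is a shift register whose input can be locked by a switch. We cut its plans into segments of prime length $p$ and count modulo $p$. Only plans that operate the switch once per segment survive. Each segment then acts like a bin that must be filled exactly, and the positions at which the goal changes value act like the items.

| Problem on chain tasks | Slack | Complexity | Ref. |
|---|---|---|---|
| Number of plans, operator probability | $s$ | time $\Vert\Pi\Vert^{O(s+1)}$ | Thm. 4, Cor. 9 |
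| Number of plans, operator probability | $s$ | not in time $\Vert\Pi\Vert^{o(s)}$ under ETH | Thm. 8, Cor. 9 |
| Number of plans, operator probability | $\le(\ell^*)^\varepsilon$ | #P-hard | Thm. 8, Cor. 9 |
| Facets, their number, significance | polynomial | polynomial time | Thm. 10 |

*Table 1: Reasoning about the plan space of chain tasks.*

### Related Work

Speck, Mattmüller and Nebel [2020] proved that counting polynomially bounded plans is #P-complete for unrestricted tasks. Chain causal graphs go back to Domshlak and Dinitz [2001]. With binary variables, both planning [Brafman and Domshlak, 2003] and optimal planning [Katz and Domshlak, 2008] are tractable on them. With five values per variable, plan existence is NP-hard [Giménez and Jonsson, 2009], and our copy operators also occur in that construction. Chen and Giménez [2010] classify causal graphs for plan existence with unbounded domains. We know of no earlier hardness result or polynomial-time algorithm for counting on binary chains.

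We build on several known techniques. Reasoning about numbers of value changes follows Brafman and Domshlak. Counting modulo many primes was used by Valiant [1979] and by Brightwell and Winkler [1991]. Treating the boundaries between runs of equal bits as anticommuting particles is classical in statistical physics [Felderhof, 1971]. Ikenmeyer, Pak and Panova [2022] encode number partitioning in characters of symmetric groups, and our Lemma 6 is a variant of the reduction they adapt from Garey and Johnson [1979]. Our algorithm combines planar matchings [Kasteleyn, 1967] with the idea of the order polynomial [Stanley, 1972].

## 2 Preliminaries

**Classical Planning.** We use the formalism of Speck et al. [2025]. A *task* $\Pi=\langle\mathcal A,\mathcal O,\mathcal I,\mathcal G\rangle$ has binary variables $\mathcal A$, a set $\mathcal O$ of operators, an initial state $\mathcal I$ and a partial state $\mathcal G$, the goal. An operator is a pair of partial states, its precondition and its effect. We assume that effects are nonempty. A *plan* is a sequence of operators that is applicable in $\mathcal I$ and ends in a state satisfying $\mathcal G$. It may revisit states.

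We write $\|\Pi\|$ for the encoding size, $\mathrm{Plans}_\ell(\Pi)$ for the set of plans of length at most $\ell$, and $N_j$ for the number of plans of length exactly $j$. The problem #Poly-Bounded-Plan asks for $|\mathrm{Plans}_\ell(\Pi)|$, where $\ell$ is polynomially bounded in $\|\Pi\|$. If $\Pi$ has optimal plan length $\ell^*\le\ell$, the *slack* is $s=\ell-\ell^*$.

**Causal Graphs.** The *causal graph* has an arc $v\to v'$, for $v\ne v'$, if some operator mentions $v$ and has an effect on $v'$.

**Definition 1.** A *chain task* has variables $v_1,\dots,v_n$ such that each operator has an effect on exactly one variable $v_i$ and preconditions on at most $v_{i-1}$ and $v_i$.

A step of a plan is a *flip* if it changes its variable, and *idle* otherwise.

**Shift Registers.** For bits $x_1,\dots,x_n$, put $x_{n+1}=0$ and call $i\in\{1,\dots,n\}$ a *wall* if $x_i\ne x_{i+1}$. Each set $\lambda\subseteq\{1,\dots,n\}$ is the set of walls of exactly one bit vector. We write $\Sigma(\lambda)$ for the sum of its elements.

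**Definition 2.** The *register* $R_n(\lambda)$ is the chain task with variables $u,x_1,\dots,x_n$, all initially $0$. Its goal assigns to $x_1,\dots,x_n$ the vector with walls $\lambda$. For $b\in\{0,1\}$ and $2\le i\le n$, it has these operators:

| Operator | Precondition | Effect |
|---|---|---|
| $\mathrm{switch}_b$ | $u=1-b$ | $u=b$ |
| $\mathrm{write}_b$ | $u=1,\ x_1=1-b$ | $x_1=b$ |
| $\mathrm{copy}_{i,b}$ | $x_{i-1}=b,\ x_i=1-b$ | $x_i=b$ |

**Example 3 (Running Example).** The goal of $R_3(\{1,3\})$ is $x_1x_2x_3=011$. There are two optimal plans. Both begin with $\mathrm{switch}_1$; $\mathrm{write}_1$; $\mathrm{copy}_{2,1}$. They then apply $\mathrm{copy}_{3,1}$ and $\mathrm{write}_0$ in either order.

## 3 From Optimal to Near-Optimal Plans

We start with the tractable side. In an optimal plan of a chain task, a variable that flips often must alternate strictly with its successor. A slack of $s$ allows only $O(s)$ exceptions. Once these are fixed, the remaining choices correspond to matchings in planar graphs. Statements marked with ⋆ are proved in the appendix.

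**Theorem 4 (⋆).** *On chain tasks with slack $s$, #Poly-Bounded-Plan can be solved in time $\|\Pi\|^{O(s+1)}$.*

### 3.1 Counting Modulo a Prime

In a register, a write step toggles wall $1$. A copy step on $x_i$ requires wall $i-1$, removes it, and toggles wall $i$. Define the *loss* of a step as $1$ minus the change in the sum of the walls. There are three cases:

- An *advancing* step creates wall $1$ or moves a wall to the next, empty position. It has loss $0$.
- A switch step has loss $1$.
- Every other step removes wall $1$ or two adjacent walls. It has loss at least $2$.

A plan of length $j$ for $R_n(\lambda)$ has total loss $j-\Sigma(\lambda)$.

Let $g_\mu$ be the number of ways to build a set $\mu$ of walls from $\emptyset$ by advancing steps while $u=1$. These sequences are the standard shifted tableaux of shape $\mu$. For $\mu=\{y_1>\dots>y_k\}$, the formula of Schur [1911] and Thrall [1952] states that

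$$g_\mu=\frac{\Sigma(\mu)!}{y_1!\cdots y_k!}\prod_{i<j}\frac{y_i-y_j}{y_i+y_j}.\tag{1}$$

Thus, for $\lambda\neq\emptyset$, the register has $\ell^*=\Sigma(\lambda)+1$ and exactly $g_\lambda$ optimal plans.

To describe longer plans, we use the exterior algebra with generators $e_1,\dots,e_n$, where $e_ie_j=-e_je_i$ and $e_i^2=0$. Let $e_\mu$ be the product of the $e_i$ with $i\in\mu$, in decreasing order of $i$.

**Lemma 5 (⋆).** *Let $p>2n$ be prime and $\Sigma(\lambda)=r(p-1)$ with $r\geq1$. Put*

$$g=\sum_{\Sigma(\mu)=p-1}g_\mu e_\mu,\qquad \bar g=\sum_{\Sigma(\mu)=p-1}(-1)^{|\mu|(|\mu|+1)/2}g_\mu e_\mu .$$

*For $R_n(\lambda)$, the number $N_{rp}$ is congruent modulo $p$ to the coefficient of $e_\lambda$ in the alternating product $g\,\bar g\,g\,\bar g\cdots$ with $r$ factors.*

### 3.2 Hardness of Counting

The coefficient in Lemma 5 is a weighted sum over partitions of $\lambda$ into $r$ blocks of equal sum. This suggests the following problem. An instance of #Balanced-Partition consists of $r\ge2$ and $rd$ items with integer sizes given in unary. It asks for the number of assignments of the items to $r$ numbered bins in which all bins get $d$ items and the same total size.

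**Lemma 6 (⋆).** *#Balanced-Partition is #P-hard. Moreover, Unary Bin Packing reduces to it in polynomial time without changing the number of bins.*

It remains to remove the weights and signs. We represent an item by two walls $c+wh$ and $c-wh$, where $c$ encodes its size and $h$ is its index. After clearing denominators, the weighted sum is a polynomial in $w$. Only partitions that keep every such pair together reach the highest degree, and they all contribute the same amount to it.

**Lemma 7 (⋆).** *Given a number $M$ in unary, an instance of #Balanced-Partition with $r$ bins can be solved in polynomial time with queries for $|\mathrm{Plans}_\ell(R_n(\lambda))|$. All queries have slack less than $r$ and satisfy $M\le\ell^*\le\ell\le n^2$.*

The two lemmas yield our main result.

**Theorem 8 (⋆).** *Restricted to registers, #Poly-Bounded-Plan*

1. *is #P-complete under polynomial-time Turing reductions, even if $s\le(\ell^*)^\varepsilon$ for a fixed $\varepsilon>0$;*
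2. *is W[1]-hard in the parameter $s$ under parameterized Turing reductions; and*
3. *cannot be solved in time $\|\Pi\|^{o(s)}$ unless ETH fails.*

### 3.3 Probability Reasoning

The probability $\mathbb P_\ell[\Pi,o]$ is the fraction of $\mathrm{Plans}_\ell(\Pi)$ that contains the operator $o$, and $0$ if there is no such plan. In Example 3, there are three plans of length $6$, and each contains $\mathrm{switch}_0$. This operator therefore has probability $3/5$ for $\ell=6$.

**Corollary 9 (⋆).** *On chain tasks, $\mathbb P_\ell[\Pi,o]$ can be computed in time $\|\Pi\|^{O(s+1)}$. The three lower bounds of Theorem 8 also hold for computing this value on chain tasks.*

## 4 Faceted Reasoning

If an operator $o$ occurs in some but not all plans in $\mathrm{Plans}_\ell(\Pi)$, then $o$ and $\neg o$ are *facets*. *Enforcing* them keeps only the plans with $o$ or without $o$, respectively. The *significance* of a facet is the fraction of facets that disappear when it is enforced [Speck et al., 2025].

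These notions ignore how the steps of different variables are interleaved. On chains, this removes the source of hardness.

**Theorem 10 (⋆).** *For chain tasks and polynomially bounded $\ell$, the facets, their number and their significance can be computed in polynomial time, even after any set of facets has been enforced.*

## 5 Discussion: Limits of Plan Counting

Paths are the main case in a classification of plan counting by undirected causal graphs.

**Theorem 11 (⋆).** *Let $\mathcal C$ be a class of undirected graphs closed under induced subgraphs. Consider #Poly-Bounded-Plan on tasks whose causal graph, with directions ignored, lies in $\mathcal C$. If the connected components of graphs in $\mathcal C$ have bounded size, the problem is solvable in polynomial time. Otherwise it is #P-complete under Turing reductions, even for acyclic causal graphs.*

Theorem 8 also limits knowledge compilation. The operators and initial state of $R_n(\lambda)$ depend only on $n$. Suppose that unlimited preprocessing could turn them into a representation of polynomial size that supports counting in polynomial time for every goal and every $\ell\le n^2$. Used as advice in Lemma 7, these representations would give $\mathsf P^{\#\mathsf P}\subseteq\mathsf{P/poly}$. This holds for every encoding and every target language.

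## 6 Conclusion and Future Work

On binary chains, facets and numbers of optimal plans are easy to compute, but counting slightly longer plans is as hard as counting in arbitrary tasks. Under ETH, the best possible exponent of the running time is linear in the slack.

Our lower bounds concern exact values. They do not address approximate counting, nor the problem of testing whether a probability equals a given number. It would also be interesting to know whether Theorem 4 extends to polytrees of bounded degree.

## References

- Brafman, R. I., and Domshlak, C. 2003. Structure and complexity in planning with unary operators. *JAIR* 18.
- Brightwell, G., and Winkler, P. 1991. Counting linear extensions. *Order* 8.
- Bringmann, K., Dürr, A., and Węgrzycki, K. 2026. Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999.
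- Chen, H., and Giménez, O. 2010. Causal graphs and structurally restricted planning. *JCSS* 76.
- Diestel, R. 2017. *Graph Theory*, 5th edition. Springer.
- Domshlak, C., and Dinitz, Y. 2001. Multi-agent off-line coordination: Structure and complexity. *ECP*.
- Felderhof, B. U. 1971. Spin relaxation of the Ising chain. *Rep. Math. Phys.* 1.
- Garey, M. R., and Johnson, D. S. 1979. *Computers and Intractability*. Freeman.
- Giménez, O., and Jonsson, A. 2009. Planning over chain causal graphs for variables with domains of size 5 is NP-hard. *JAIR* 34.
- Giuliani, A., Jauslin, I., and Lieb, E. H. 2016. A Pfaffian formula for monomer–dimer partition functions. *J. Stat. Phys.* 163.
- Ikenmeyer, C., Pak, I., and Panova, G. 2022. Positivity of the symmetric group characters is as hard as the polynomial time hierarchy. arXiv:2207.05423.
- Jansen, K., Kratsch, S., Marx, D., and Schlotter, I. 2013. Bin packing with fixed number of bins revisited. *JCSS* 79.
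- Kasteleyn, P. W. 1967. Graph theory and crystal physics. In *Graph Theory and Theoretical Physics*. Academic Press.
- Katz, M., and Domshlak, C. 2008. New islands of tractability of cost-optimal planning. *JAIR* 32.
- Schur, I. 1911. Über die Darstellung der symmetrischen und der alternierenden Gruppe durch gebrochene lineare Substitutionen. *J. Reine Angew. Math.* 139.
- Speck, D., Hecher, M., Gnad, D., Fichte, J. K., and Corrêa, A. B. 2025. Counting and reasoning with plans. *AAAI*. arXiv:2502.00145.
- Speck, D., Mattmüller, R., and Nebel, B. 2020. Symbolic top-k planning. *AAAI*.
- Stanley, R. P. 1972. Ordered structures and partitions. *Memoirs AMS* 119.
- Thrall, R. M. 1952. A combinatorial problem. *Michigan Math. J.* 1.
- Valiant, L. G. 1979. The complexity of computing the permanent. *TCS* 8.

## A Additional Preliminaries

**Bin Packing.** Given $k$ positive integers, Bin Packing asks whether they fit into $r$ bins of capacity $T$. With unary input, it is W[1]-hard in the parameter $r$ [Jansen et al., 2013]. Under ETH, the problem with a fixed number $r$ of bins cannot be solved in time $2^{o(k)}T^{o(r)}$ [Bringmann et al., 2026, Theorem 1.1].

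**Planar Matchings.** Take a plane graph with integer edge weights and some *optional* vertices on its outer face. The weight of a matching is the product of its edge weights. The total weight of the matchings that cover all non-optional vertices can be computed in polynomial time [Kasteleyn, 1967; Giuliani et al., 2016].

To reduce this to perfect matchings, attach each optional vertex to one corner of a new triangle, and link consecutive triangles by edges between their other corners. If the number of vertices is odd, attach a leaf to the unused corner of the last triangle. Each matching in question then has exactly one perfect extension by new edges.

**Local Runs.** We add to a chain task a constant dummy variable $v_0$ and call $v_{i-1}$ the *parent* of $v_i$. A *local run* of $v_i$ is a sequence of operators on $v_i$, interspersed with unconditional flips of its parent. It must be applicable from the initial values and leave $v_i$ in a value that the goal allows.

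Every plan induces a local run for each variable. Conversely, suppose that each $v_i$ has a local run with $k_i$ own flips and $k_{i-1}$ parent flips, where $k_0=0$. These runs merge into a plan. For $i=1,\dots,n$, insert each stretch of operators on $v_i$ directly after the corresponding flip of $v_{i-1}$, or at the start. This does not affect earlier variables.

## B Omitted Proofs

### Proof of Theorem 4

*(Numbers of flips.)* Let $\mathrm{need}_i(k)$ be the least number of parent flips that allows $k$ flips of $v_i$. This function is nondecreasing, easy to compute, and at most $k$ when finite. By merging local runs, a plan with flip numbers $k_1,\dots,k_n$ exists exactly if each $k_i$ has a parity allowed by the goal and $k_{i-1}\ge\mathrm{need}_i(k_i)$.

Choose $k_n^*,\dots,k_1^*$ in this order, each as small as these conditions permit, and put $k_0^*=0$. If this fails or $\mathrm{need}_1(k_1^*)>0$, there is no plan. Otherwise, monotonicity gives $k_i\ge k_i^*$ for every plan. We also have $k_n^*\le1$ and

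$$k_{i-1}^*\le\mathrm{need}_i(k_i^*)+1.\tag{2}$$

Hence $\ell^*=\sum_i k_i^*\le n^2$. In a plan of length at most $\ell$, the number of idle steps plus $\sum_i(k_i-k_i^*)$ is at most $s$.

Call $i$ *light* if $k_i^*\le2$ and *heavy* otherwise. Both $0$ and $n$ are light. Call $v_i$ a *follower* if it can flip to $1$ under exactly one parent value and to $0$ under exactly the other. Any other variable either flips at most once or can flip both ways under a single parent value, so its finite values of $\mathrm{need}_i$ are at most $1$. By (2), if $i-1$ is heavy, then $v_i$ is a follower and $k_i^*\ge2$.

*(Tokens.)* For heavy $i-1$, place a token on position $i$ whenever $v_i$ can flip. A flip of $v_i$ removes this token, and a flip of $v_{i-1}$ toggles it. A flip of $v_{i-1}$ that removes it is a *collision on $i$*. Let $d_i$ count these collisions, and let $\tau_i,\varphi_i\in\{0,1\}$ indicate a token at the start and at the end. Then

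$$\varphi_i=\tau_i+k_{i-1}-2d_i-k_i.\tag{3}$$

Since $\mathrm{need}_i(k_i^*)=k_i^*-\tau_i$, (2) and (3) give $2d_i\le1+k_{i-1}-k_{i-1}^*$. So $d_i\le k_{i-1}-k_{i-1}^*$, and there are at most $s$ collisions in total.

*(Schedules.)* We compute $N_L$ for each $L$ with $\max(1,\ell^*)\le L\le\ell$; the value $N_0$ is trivial. Consider $m\ge1$ rounds, each with one *slot* for each of $v_1,\dots,v_n$ in this order. Number the slots $1,\dots,mn$. A *schedule* is a plan of length $L$ whose steps are placed, in order, into distinct slots of their variables.

Suppose that the variable index fails to increase at $j\le L-1$ pairs of consecutive steps of a plan. Then this plan has $\binom{m+L-1-j}{L}$ schedules. The total number of schedules is thus a polynomial in $m$ of degree at most $L$, whose coefficient of $m^L$ is $N_L/L!$. It suffices to count schedules for $m=1,\dots,L+1$.

The *sketch* of a schedule lists the numbers $k_i$, the slots and operators of the idle steps, and the slots of the collisions. We enumerate the $\|\Pi\|^{O(s+1)}$ sketches that obey the bounds above, use distinct slots, have $L$ steps and goal-compatible parities, and give $\varphi_i\in\{0,1\}$ in (3).

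Fix a sketch. Let $T_i$ range over the sets of $k_i$ non-idle slots of $v_i$, which are to hold its flips. The number of schedules with this sketch is

$$\sum_{T_1,\dots,T_n}\ \prod_{i=1}^n\omega_i(T_{i-1},T_i).$$

Here $\omega_i$ counts the choices of operators for the flips of $v_i$. It is set to $0$ if a sketched idle step of $v_i$ is inapplicable or not idle, or if the collisions on $i$ differ from the sketch.

For light $i$, we have $k_i\le s+2$, so there are $\|\Pi\|^{O(s+1)}$ choices of $T_i$. We use dynamic programming over the light indices. It remains to sum $\omega_{a+1}\cdots\omega_b$ over $T_{a+1},\dots,T_{b-1}$, for consecutive light indices $a<b$ and fixed $T_a,T_b$. This is immediate if $b=a+1$, so let $b\ge a+2$.

*(Between two light indices.)* Call a choice *legal* if every flip of $v_{a+2},\dots,v_b$ finds a token on its position, and the collisions on these positions are the sketched ones. Other choices contribute $0$. The contribution of a legal choice is determined by $O(s+1)$ *counters*:

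- for each slot in $T_a$, the number of earlier flips of $v_{a+1}$;
- for each idle step of a variable $v_i$ with $a<i\le b$, the numbers of earlier flips of $v_{i-1}$ and $v_i$.

Indeed, the first counters give the parent value at every flip of $v_{a+1}$, and the others decide whether the idle steps are valid. For a follower, the number of operators available for a legal flip depends only on its direction, and directions alternate.

We encode legal choices as matchings. For $a+2\le i\le b$ and $0\le t\le mn$, take vertices $\mathrm{in}(i,t)$ and $\mathrm{out}(i,t)$. Add three kinds of edges:

- $\mathrm{in}(i,t)$ to $\mathrm{out}(i,t)$, meaning that position $i$ is empty after slot $t$;
- $\mathrm{out}(i,t-1)$ to $\mathrm{in}(i,t)$, meaning that a token stays;
- a *flip edge* from $\mathrm{out}(i,t-1)$ to $\mathrm{in}(i+1,t)$, for $a<i<b$ and every slot $t$ of $v_i$ not named in the sketch. For $i=a+1$, its first endpoint is a new optional vertex.

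Delete $\mathrm{in}(i,0)$ if $\tau_i=1$, and $\mathrm{out}(i,mn)$ if $\varphi_i=1$. Delete $\mathrm{out}(b,t-1)$ for all $t\in T_b$. For a collision on $i$ in slot $t$, delete $\mathrm{out}(i,t-1)$ and, if $i>a+2$, also $\mathrm{out}(i-1,t-1)$.

Consider a matching that covers all non-optional vertices. Each pair $(i,t)$ is either empty or carries a token with exactly one origin and one destination. The deleted vertices force tokens to start and end where prescribed. Equation (3), applied downwards from $i=b$, forces each $v_i$ to flip $k_i$ times. These matchings are therefore in bijection with the legal choices.

Drawing $\mathrm{in}(i,t)$ at $(i,2t)$ and $\mathrm{out}(i,t)$ at $(i,2t+1)$ gives a plane graph with the optional vertices on the outer face. Each counter is a known constant plus the number of used flip edges from a fixed set. Give each counter an indeterminate, and multiply the weights of the edges in its set by it. The total weight of the matchings is then a polynomial in $O(s+1)$ indeterminates, of degree at most $m$ in each. Interpolation recovers it in time $\|\Pi\|^{O(s+1)}$. Its coefficients count the legal choices for all counter values, which gives the required sum. ∎

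### Proof of Lemma 5

*(Advancing steps.)* Let $A$ be the derivation of the exterior algebra with $Ae_i=e_{i+1}$ for $i<n$ and $Ae_n=0$. Thus $A(\xi\eta)=(A\xi)\eta+\xi(A\eta)$. Put $B\xi=A\xi+\xi e_1$.

Replacing $e_i$ by $e_{i+1}$ in $e_\mu$ gives zero if $i+1\in\mu$ and otherwise preserves the decreasing order. Likewise, $e_\mu e_1$ is zero if $1\in\mu$ and is $e_{\mu\cup\{1\}}$ otherwise. So $A$ and $B$ are the transition matrices of the advancing steps for $u=0$ and $u=1$, respectively.

We have $B(\xi\eta)=(A\xi)\eta+\xi(B\eta)$, and hence

$$B^j(\xi\eta)=\sum_{i=0}^j\binom ji(A^i\xi)(B^{j-i}\eta).\tag{4}$$

*(Segments of loss 0.)* By the Leibniz rule, $A^p$ is a derivation modulo $p$. It vanishes on all generators, so $A^p\equiv0$. Taking $\eta=1$ in (4) gives

$$B^p\xi\equiv\xi\,(B^p1)=\xi\sum_{\Sigma(\mu)=p}g_\mu e_\mu\pmod p.$$

Each of these $g_\mu$ is divisible by $p$: the numerator in (1) contains $p!$, and the denominator is a product of positive integers at most $2n<p$. Thus $B^p\equiv0$.

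*(Segments of loss 1.)* We work over $\mathbb Q$ for the moment. Since $A$ and $B$ are nilpotent, the following series are finite. Put $G(t)=\exp(tB)1$. By (4),

$$\exp(tB)\xi=(\exp(tA)\xi)\,G.\tag{5}$$

In particular, $G'=\exp(tB)e_1=EG$, where $E=\exp(tA)e_1$ is a linear combination of generators.

Let a bar denote the linear map that reverses products and sends each $e_i$ to $-e_i$. It multiplies $e_\mu$ by $(-1)^{|\mu|(|\mu|+1)/2}$. Then $\bar G'=-\bar GE$, so $(\bar GG)'=0$ and $\bar GG=1$. With (5), we obtain

$$\exp(tB)\exp(-tA)\,\xi=\xi G,\qquad \exp(tA)\exp(-tB)\,\xi=\xi\bar G.$$

Take the coefficients of $t^{p-1}$ and multiply by $(p-1)!$. This yields identities over the integers. Since $(-1)^i\binom{p-1}{i}\equiv1\pmod p$, they reduce to

$$\sum_{i=0}^{p-1}B^{p-1-i}A^i\xi\equiv\xi g,\qquad \sum_{i=0}^{p-1}A^{p-1-i}B^i\xi\equiv\xi\bar g.\tag{6}$$

A sequence of $p$ steps with loss $1$ consists of one switch step and $p-1$ advancing steps. The left sides of (6) count these sequences for $\mathrm{switch}_1$ and $\mathrm{switch}_0$, respectively.

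*(Whole plans.)* Let $S_j$ be the matrix that counts the sequences of $p$ steps with loss $j$ between two states. A plan of length $rp$ has loss $r$. So $N_{rp}$ is the sum of the entries from the initial state to the goal states in

$$\sum_{j_1+\dots+j_r=r}S_{j_r}\cdots S_{j_1}.$$

As $S_0\equiv0$, only $S_1^r$ remains modulo $p$. The switch starts at $0$, so by (6) the segments multiply on the right by $g$ and $\bar g$ alternately. The initial wall set corresponds to $e_\emptyset=1$, which proves the claim. ∎

### Proof of Lemma 6

*(#P-hardness.)* We reduce from counting perfect matchings in bipartite graphs [Valiant, 1979]. Let the graph have $r\ge2$ edges, no isolated vertices, and both sides numbered $1,\dots,m$. We first use vectors as sizes:

- Each edge $(i,j)$ gives one item $(1,0,0,i,j,0)$.
- Each left vertex $i$ gives $\deg(i)$ items $(0,1,0,-i,0,f)$.
- Each right vertex $j$ gives $\deg(j)$ items $(0,0,1,0,-j,-f)$.

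For each vertex, one item has $f=1$ and the others have $f=0$. The $3r$ items sum to $r\cdot(1,1,1,0,0,0)$. Each bin must therefore hold an edge and one item of each of its endpoints, with equal values of $f$. The edges with $f=1$ form a perfect matching, and each perfect matching arises from exactly $r!\prod_v(\deg(v)-1)!$ assignments.

Now read the vectors as integers in base $3r+2$. A sum of three vectors differs from $(1,1,1,0,0,0)$ by at most $3r$ in each coordinate, so this creates no new solutions.

*(Bin Packing.)* We may assume that the total size is at most $rT$. Add items of size $1$ until it equals $rT$. If there are now $d$ items, add $(r-1)d$ items of size $0$. A packing exists exactly if a balanced partition does. ∎

### Proof of Lemma 7

Let the sizes be $a_1,\dots,a_k$, where $k=rd$, and let $X$ be the number of solutions. We may assume that $r$ divides the total size. Add $1+2\sum_h|a_h|$ to every size, which does not change $X$. Now all sizes are positive, their sum is $rC$ for an integer $C$, and every set of items with sum $C$ has exactly $d$ elements.

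Put $K=k+r$ and $z=5K^4$. We show how to compute $X\bmod p$ for a prime $p>\max(M,13zrC)$. The first $k$ such primes are polynomially bounded and their product exceeds $r^k\ge X$. The Chinese remainder theorem then gives $X$.

*(The goals.)* Let $n=(p-1)/2$, so that $n>6zrC$. Put $c_h=za_h$ for $1\le h\le k$ and $c_h=n-zC$ for $k<h\le K$. Let $I$ be the index set ordered as $1,-1,2,-2,\dots,K,-K$. For each $w\in\{1,\dots,2K^2\}$, define

$$y_h=c_{|h|}+wh\quad(h\in I),\qquad\lambda_w=\{y_h\mid h\in I\}.$$

Call $h$ and $-h$ *twins*. Call $h$ and $y_h$ *ordinary* if $|h|\le k$, and *fillers* otherwise.

Since $|wh|<z/2$, the ordinary walls are positive and distinct modulo $z$. Their sum is $2zrC$. The filler walls are distinct and lie strictly between $n-2zC$ and $n$, above all ordinary walls. So $\lambda_w$ has $2K$ elements, all in $\{1,\dots,n-1\}$, and $\Sigma(\lambda_w)=2rn=r(p-1)$.

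Queries with $\ell=rp$ and $\ell=rp-1$ give $N_{rp}$ for $R_n(\lambda_w)$. As $\ell^*=r(p-1)+1$, they satisfy the bounds in the lemma.

*(The blocks do not depend on $w$.)* Suppose that the walls indexed by $J\subseteq I$ sum to $p-1=2n$. With at most one filler, the sum would be below $n+2zrC<2n$. With at least three, it would exceed $3n-6zC>2n$. So $J$ has exactly two fillers, and the condition on the sum becomes

$$z\Big(\sum_{h\in J\text{ ordinary}}a_{|h|}-2C\Big)+w\sum_{h\in J}h=0.$$

The second term has absolute value at most $2K^4<z$, so both terms vanish. This condition does not involve $w$. Hence the set $\mathcal P$ of ordered partitions of $I$ into $r$ blocks of sum $p-1$ is the same for all $w$.

Call $P\in\mathcal P$ *paired* if it keeps all twins together. Each block then holds one pair of fillers and the pairs of $d$ items of total size $C$. There are exactly $r!\,X$ paired partitions.

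*(The weighted sum.)* Exchanging two walls changes the sign of the product over pairs in (1), and also the sign of the product of their generators. We may therefore evaluate $g_\mu e_\mu$ with the walls listed in the order of $I$. Lemma 5 gives, in the field $\mathbb F_p$,

$$N_{rp}=\pm\frac{((p-1)!)^r}{\prod_{h\in I}y_h!}\,F(w),\qquad F(w)=\sum_{P\in\mathcal P}\sigma_P\prod_{(h,j)}\frac{y_h-y_j}{y_h+y_j}.$$

The last product runs over all $h$ preceding $j$ in a common block of $P$. The leading sign is that of the permutation which sorts the walls decreasingly, so it is known. All factorials and denominators are nonzero in $\mathbb F_p$. Thus the queries determine $F(w)$.

The sign $\sigma_P$ comes from the factors $\bar g$ and from shuffling the blocks into the order of $I$. It does not depend on $w$. For paired $P$, the shuffle moves whole pairs and is even, and all blocks have $2(d+1)$ elements. So all paired partitions have the same sign $\sigma=(-1)^{(d+1)\lfloor r/2\rfloor}$.

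*(Interpolation.)* Regard $w$ as an indeterminate. Let $Q(w)$ be the product of $y_h+y_j$ over all unordered pairs of distinct indices that are not twins. It has degree $D=2K^2-2K$. Its leading coefficient $q=\prod(h+j)$ is nonzero in $\mathbb F_p$, because $0<|h+j|\le2K<p$.

Twins $h,-h$ in a common block, with $h>0$, contribute the factor $wh/c_h$ to $F$. Therefore $QF$ is a polynomial. The term of $P$ has degree at most $D$ plus the number of twin pairs that $P$ keeps together. So $QF$ has degree at most $D+K<2K^2$, and our $2K^2$ values determine it.

Only paired partitions contribute to the coefficient of $w^{D+K}$. Each contributes

$$\sigma q\prod_{h=1}^K\frac h{c_h}\ \prod_{(h,j)}\frac{h-j}{h+j},$$

where the last product runs over all non-twins $h$ preceding $j$ in a common block. If $(h,j)$ occurs in it, then so does $(h,-j)$, and their factors are reciprocal. The last product is thus $1$, and the coefficient equals

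$$r!\,X\cdot\sigma q\prod_{h=1}^K\frac h{c_h}.$$

All factors other than $X$ are known and nonzero in $\mathbb F_p$. This determines $X\bmod p$. ∎

### Proof of Theorem 8

*(Membership.)* Guess a sequence of at most $\ell$ operators and check that it is a plan.

*(Hardness.)* For the first claim, combine Lemmas 6 and 7 with $M=r^{\lceil1/\varepsilon\rceil}$. Every query then has $s<r\le(\ell^*)^\varepsilon$.

With $M=1$, the lemmas reduce Bin Packing to polynomially many queries of slack less than $r$ and of size polynomial in $k$, $T$ and $r$. The degree of these polynomials does not depend on $r$. This gives the second claim. An algorithm with running time $\|\Pi\|^{o(s)}$ would solve Bin Packing with a fixed number $r$ of bins in time $(kT)^{o(r)}$, and hence in time $2^{o(k)}T^{o(r)}$. This gives the third claim. ∎

### Proof of Corollary 9

For the upper bound, count the plans before and after deleting $o$. Deleting an operator cannot increase the slack, so Theorem 4 applies to both tasks.

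For the lower bounds, take a register from Lemma 7. Its goal has no wall $n$, and a step that removes this wall has loss $2n>r$. So $x_n=0$ holds throughout every plan of length at most $rp$.

Append a variable $v$ that is initially $0$ and has no goal value. Give it one operator $o$, with precondition $x_n=0,\ v=0$ and effect $v=1$. The result is a chain task $\Pi'$ with the same optimal length. The operator $o$ can be inserted once, at any position, into each of these plans. For $\ell\le rp$, we therefore have

$$\mathbb P_\ell[\Pi',o]=\frac{Y_\ell}{Y_\ell+\sum_{j\le\ell}N_j},\qquad Y_\ell=\sum_{j<\ell}(j+1)N_j,$$

where $N_j$ refers to the register. We know $N_{\ell^*}=g_\lambda>0$ from (1). For $\ell=\ell^*+1,\dots,rp$ in turn, $Y_\ell$ is known and positive, so the probability determines $N_\ell$. This answers the queries of Lemma 7 with slack less than $r$. ∎

### Proof of Theorem 10

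It suffices to decide whether some plan of length at most $\ell$ contains given *required* operators and avoids given *forbidden* ones. An operator is a facet exactly if the answer is yes both when we additionally require it and when we additionally forbid it. The number of facets and their significance follow from polynomially many such tests.

Delete the forbidden operators. For $k,k'\le\ell$, let $\mathrm{cost}_i(k',k)$ be the least number of operators in a local run of $v_i$ that has $k'$ parent flips and $k$ own flips and uses all required operators on $v_i$. This is a shortest-path problem. Its nodes record both flip numbers and the set of required operators used so far. Each variable has at most $18$ operators, so there are $O(\ell^2)$ nodes.

Since local runs merge, a shortest suitable plan has length $\min\sum_i\mathrm{cost}_i(k_{i-1},k_i)$, where $k_0=0$, whenever either value is at most $\ell$. Dynamic programming along the chain computes this minimum. ∎

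### Proof of Theorem 11

*(Bounded components.)* Effects are nonempty, so each operator belongs to one component. A component has constantly many states, and matrix powers give its number of plans of each length. Two independent parts with counts $N'_j$ and $N''_j$ together have $\sum_i\binom ji N'_iN''_{j-i}$ plans of length $j$. We combine the components one at a time.

*(Unbounded components.)* Every sufficiently large connected graph contains a large path, clique or star as an induced subgraph [Diestel, 2017, Proposition 9.4.1]. So $\mathcal C$ contains all paths, all cliques or all stars.

For paths, apply Theorem 8.

For cliques, prepend to the register a variable that is initially $0$ and has no operators. Give each other variable an extra operator that requires all earlier variables to be $1$. These operators are never applicable, and the causal graph becomes an acyclic orientation of a clique.

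For stars, we reduce from counting linear extensions of a partial order, which is #P-hard [Brightwell and Winkler, 1991]. After adding a least element, let the order have $k\ge2$ elements and $m$ pairs $a<b$. Each element $a$ gets a variable $x_a$ with initial value $0$, goal value $1$ and one operator from $0$ to $1$. Add a center variable without a goal value. For each pair $a<b$, add two operators that flip the center, one in each direction, when $x_a=0$ and $x_b=1$. The causal graph is a star directed towards its center.

Fix the order in which the $x_a$ are set. Let $d_h$ count the pairs $a<b$ with $x_a=0$ and $x_b=1$ after $h$ of them are set. Then

$$H(t):=\sum_{j\ge0}N_{k+j}t^j=\sum_{\text{orders}}\ \prod_{h=0}^k\frac1{1-d_ht}.$$

The linear extensions are exactly the orders with all $d_h=0$. Put $Q(t)=\prod_{d=1}^m(1-dt)^{k+1}$ and $D=m(k+1)$. In $QH$, each linear extension contributes $Q$, and every other order contributes a polynomial of degree less than $D$. The coefficient of $t^D$ in $QH$ thus gives the number of linear extensions, and it can be computed from $N_k,\dots,N_{k+D}$. ∎
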